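# Validation Complexity of Stochastic Composite Optimization: Heavy Tails Cost the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accuracy certificates that Ghadimi and Lan attach to their accelerated stochastic approximation (AC-SA) algorithm converge at the fast rate only if a modulus of strong convexity $\mu>0$ is taken on trust. We determine the cost of withdrawing this trust. Under their bounded-variance assumption, an $\epsilon$-solution of a smooth strongly convex problem in $\mathbb R^n$ can be found with $\mathcal O(\sigma^2/(\mu\epsilon))$ stochastic gradients when $\epsilon$ is small. We show that validating one with confidence $1-\Lambda$ takes $\Theta(n\sigma^2\ln(1/\Lambda)/(\mu\epsilon))$ of them. With $p\ge2$ bounded moments, the additional cost is $(n\sigma^2/(\mu\epsilon))^{p/(2p-2)}\ln(1/\Lambda)$. These results follow from upper and lower bounds for individual convex problems, stated in terms of the geometry of the set of $\epsilon$-solutions.

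**Keywords:** stochastic approximation, validation, stopping rule, heavy tails, complexity, Gaussian width

## 1 Introduction

The number of samples that stochastic approximation (SA) needs to solve a convex problem is well understood. Much less is known about the number it needs to recognize that the problem has been solved.

Consider the composite problem

$$\Psi^*:=\inf_{x\in X}\{\Psi(x):=f(x)+\mathcal X(x)\},\tag{1.1}$$

where $X\subseteq\mathbb R^n$ is closed and convex and $\mathcal X:X\to\mathbb R$ is a known closed convex function. Each call to an oracle at $x\in X$ returns $G(x,\xi)$, with a fresh independent $\xi$. The mean $g(x):=\mathbb E[G(x,\xi)]$ satisfies

$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle g(x),y-x\rangle\le\frac L2\|y-x\|^2+M\|y-x\|,\quad\forall x,y\in X,\tag{1.2}$$

in the Euclidean norm. We fix $p\in[2,\infty)$ and $\sigma>0$, and assume the following.

**A(p):** $\mathbb E\|G(x,\xi)-g(x)\|^p\le\sigma^p$ for all $x\in X$.

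Denote this class of instances by $\mathcal F_p(L,M,\sigma,\mu)$. The case $p=2$ is the Euclidean setting of Ghadimi and Lan [9]. Given $\mu>0$ and $\Delta_0\ge\Psi(x_0)-\Psi^*$, their multi-stage AC-SA method [10] reaches expected error $\epsilon$ within

$$\mathcal O(1)\left\{\Big(1+\sqrt{L/\mu}\Big)\ln\Big(2+\frac{\Delta_0}{\epsilon}\Big)+\frac{M^2+\sigma^2}{\mu\epsilon}\right\}\tag{1.3}$$

calls. In [9, Section 5] they also compute online lower bounds on $\Psi^*$ whose expected gap after $t$ steps is $\mathcal O(1/t)$.

These lower bounds contain $\mu$. An overestimate of $\mu$ can therefore spoil the solution and also the certificate meant to check it. This leads to our question: *under the same moment assumption, how many calls does a strongly convex problem require if the certificate must remain correct when strong convexity fails?*

A *stopping rule* is a randomized method that may stop after $T$ oracle calls and return $\bar x\in X$. We put $T=\infty$ if it does not stop. The rule knows $X,\mathcal X,L,M,\sigma$ and $p$. We call it *valid* if

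$$\operatorname{Prob}\{T<\infty,\ \Psi(\bar x)-\Psi^*>\epsilon\}\le\Lambda\quad\text{on every instance of }\mathcal F_p(L,M,\sigma,0).\tag{1.4}$$

A valid rule may be tuned to some value of $\mu$, but its correctness may not depend on that value.

The closest earlier results concern bounded sets and light-tailed noise. Lan, Nemirovski and Shapiro [14] and Guigues, Juditsky and Nemirovski [11] obtain confidence bounds of width $\mathcal O(1/\sqrt t)$, and Aolaritei and Jordan [1] obtain time-uniform ones. See [2] for further trajectory-dependent stopping rules. Methods that adapt to an unknown $\mu$, such as [13], do not certify the accuracy they achieve. Lan, Ouyang and Zhang [15] use the gradient norm as a criterion because the optimality gap is hard to check. Two related obstructions are known: honest confidence intervals may fail to adapt [16], and heavy tails raise the price of not knowing Lipschitz and distance parameters [5]. We know of no earlier work showing how dimension and tails determine the cost of (1.4).

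We obtain three groups of results. Put $q:=p/(p-1)$.

Firstly, we build from AC-SA a test that is sound on all of $\mathcal F_p(L,M,\sigma,0)$, even for unbounded $X$. Beyond a polylogarithmic multiple of the usual optimization bound, it uses $\mathcal O((\sigma w/\epsilon)^q\ln(1/\Lambda))$ calls, where $w$ is the Gaussian width of the set of $\epsilon$-solutions.

Secondly, we prove lower bounds at individual instances. They hold even if the rule is designed for the instance and the oracle happens to be exact. For $p=2$ and a quadratic with Hessian $H$, the cost of validation is governed by $\operatorname{tr}H^{-1}$, up to a factor $1+\ln n$. The bound (1.3) is governed by $\|H^{-1}\|$.

Finally, we deduce that validation adds to the complexity of strongly convex problems the term

$$\Big(\frac{n\sigma^2}{\mu\epsilon}\Big)^{p/(2p-2)}\ln\frac1\Lambda,\tag{1.5}$$

which is sharp up to a factor depending only on $p$. For $p=2$ and fixed $\Lambda$, validation is thus $n$ times as expensive as optimization, however small $\epsilon$ is. For $p>2$, the term (1.5) dominates $\sigma^2/(\mu\epsilon)$ until the latter reaches the order $n^{p/(p-2)}$.

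Section 2 collects the facts we need about AC-SA. Section 3 presents the test, Section 4 the lower bounds, and Section 5 the resulting stopping rules.

### 1.1 Notation and terminology

Throughout, $\epsilon>0$, $\Lambda\in(0,1/4]$, and $\mathcal O(\cdot)$ hides only absolute constants. We write $\Pi_X$ for the projection onto $X$, and set

$$\bar\sigma^2:=M^2+\sigma^2,\qquad \ell:=\log_2(2n),\qquad \theta:=10^{-3},\qquad \mathcal N(r):=1+\sqrt{\frac{Lr^2}{\epsilon}}+\frac{\bar\sigma^2r^2}{\epsilon^2}.$$

Let $S:=\{x\in X:\Psi(x)\le\Psi^*+\epsilon\}$. Its diameter is $r_\epsilon$, and its Gaussian width is

$$w_\epsilon:=\mathbb E\sup_{x,y\in S}\langle\zeta,x-y\rangle,\qquad\zeta\sim N(0,I).$$

We have $\sqrt{2/\pi}\,r_\epsilon\le w_\epsilon\le\sqrt n\,r_\epsilon$. If $\mu>0$, then $r_\epsilon^2\le8\epsilon/\mu$. For an unconstrained quadratic with Hessian $H\succ0$, we have $w_\epsilon^2\le8\epsilon\operatorname{tr}H^{-1}$.

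## 2 Preliminary: proximal rounds of AC-SA

We apply AC-SA only to problems whose strong convexity we have supplied ourselves. Assume $0\in X$, and let $\Phi:=\Psi-\langle a,\cdot\rangle$ for some $a\in\mathbb R^n$. Fix $\lambda,R>0$, $\nu\in(0,1/128]$ and an integer

$$N\ge N_0:=\left\lceil2\sqrt{\frac{L+\lambda}{\nu\lambda}}+\frac{\bar\sigma^2}{\nu\lambda^2R^2}\right\rceil.\tag{2.1}$$

A *round of length $N$ from $z\in X$* consists of $N$ steps of the generic AC-SA algorithm [9, Section 3.1], applied to $\Phi_z:=\Phi+\frac\lambda2\|\cdot-z\|^2$. It uses modulus $\lambda$, the Euclidean prox-function, $x_0=z$, and

$$\alpha_t=\frac2{t+1},\qquad\gamma_t=\nu\lambda\,\frac{N(N+1)}{t(t+1)}.$$

The algorithm generates prox-centers $x_t\in X$ and averages $x_t^{ag}=\sum_{s\le t}\frac{2s}{t(t+1)}x_s$, with $x_0^{ag}=z$. The round returns $y:=x_N^{ag}$ and $z^+:=x_N$.

By (2.1), $\gamma_t\ge(L+\lambda)\alpha_t^2$. Hence [9, Proposition 5 and (3.25)] give, for all $1\le t\le N$ and $x\in X$,

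$$\begin{aligned}\Phi_z(x_t^{ag})-\Phi_z(x)+\frac{\lambda+\gamma_t}2\|x_t-x\|^2\le{}&\frac{\gamma_t}2\|z-x\|^2\\&+\frac2{t(t+1)}\sum_{s=1}^t\Big[s\langle\delta_s,x-x_{s-1}^+\rangle+\frac2\lambda(M+\|\delta_s\|)^2\Big].\end{aligned}\tag{2.2}$$

Here $\delta_s$ is the error of the $s$-th oracle call, and $x_{s-1}^+$ is a convex combination of $x_{s-1}$ and $x_{s-1}^{ag}$ with deterministic coefficients.

Put $\omega_s:=2s/(N(N+1))$ and

$$\rho:=-\sum_{s=1}^N\omega_s\langle\delta_s,x_{s-1}^+\rangle+\frac4{\lambda N(N+1)}\sum_{s=1}^N(M+\|\delta_s\|)^2.$$

The case $t=N$ of (2.2) implies, for all $x\in X$,

$$\Phi(y)-\Phi(x)\le\frac{(1+\nu)\lambda}2\big(\|z-x\|^2-\|z^+-x\|^2\big)+\Big\langle\sum_s\omega_s\delta_s,x\Big\rangle+\rho.\tag{2.3}$$

**Lemma 1** *Let $\|z\|\le2R$, and let $z^*$ minimize $\Phi_z$ over $X$. With probability at least $1-2000\nu$, both of the following hold:*

*a) if $\|z^*\|\le R/2$, then $\|z^+\|\le R$;*

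*b) if $\|z^+\|\le R$, then $\rho\le5\lambda R^2$.*

*Proof.* Let $d:=\|z-z^*\|$. Taking expectations in (2.2) at $x=z^*$ gives

$$\mathbb E\|x_t-z^*\|^2\le\frac{\gamma_t}{\lambda+\gamma_t}d^2+\frac{16\bar\sigma^2}{\lambda^2(t+1)}.\tag{2.4}$$

By (2.1), it follows that $\mathbb E\|z^+-z^*\|^2\le16\nu(d+R)^2$.

Averaging (2.4) gives $\mathbb E\|x_{s-1}^+-z^*\|^2\le d^2+32\bar\sigma^2/(\lambda^2s)$. Since $\|z^*\|\le d+2R$, we obtain

$$\mathbb E\|x_{s-1}^+\|^2\le8(d+R)^2+\frac{64\bar\sigma^2}{\lambda^2s}.$$

The first term of $\rho$ is a sum of martingale differences. As $\omega_s\le2/N$, its second moment is at most

$$\frac{2\sigma^2}N\Big[8(d+R)^2+\frac{128\bar\sigma^2}{\lambda^2N}\Big]\le18\nu\lambda^2R^2(d+R)^2.$$

The second term of $\rho$ has mean at most $8\nu\lambda R^2$. By Markov's inequality, outside an event of probability $(1600+72+16)\nu$ we have

$$\|z^+-z^*\|\le(d+R)/10,\qquad\rho\le\lambda R(d+R).$$

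In case a), $d\le5R/2$, so $\|z^+\|\le0.85R$. In case b), $d\le3R+(d+R)/10$, so $d\le4R$. ∎

## 3 A generic validation test

### 3.1 The test and its main properties

The test receives a candidate $\bar x\in X$ and guesses $0<r\le w$ for $r_\epsilon$ and $w_\epsilon$. Translate coordinates so that $\bar x=0$, and set

$$R=2r,\quad\lambda=\frac{\theta\epsilon}{R^2},\quad K=\Big\lceil\log_2\frac{8w}{\theta r}\Big\rceil,\quad\nu=\frac{\theta^4}K,\quad\eta=\frac{\theta^2\epsilon}{60r},\quad b_m=\frac{2^m\theta^2\epsilon}{w}.\tag{3.1}$$

Let $N_0$ be given by (2.1).

**A probe with tilt $a$ at level $m$**

0) Set $\Phi=\Psi-\langle a,\cdot\rangle$ and $u_1=0$.

1) For $k=1,\dots,K$, run a round from $z_k=\Pi_X(u_k)$ of length
$$N_k=N_0+\big\lceil2^{1-k/2}(320\sigma/b_m)^q\big\rceil.$$
Denote its weights by $\omega_{ks}$, its oracle answers by $G_{ks}$, and its output by $(y_k,z_k^+)$. At each query point obtain a second answer $G'_{ks}$, which the round does not use. If $\max\{\|y_k\|,\|z_k^+\|\}>R$, stop and *fail*. Otherwise set $u_{k+1}=2z_k^+$.

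2) Set $\hat y=\sum_k2^{-k}y_k$ and $e=\sum_{k,s}2^{-k}\omega_{ks}(G_{ks}-G'_{ks})$. With fresh calls, compute
$$D=\mathcal X(0)-\mathcal X(\hat y)-\frac1{N_0}\sum_{i=0}^{N_0-1}\big\langle G(i\hat y/N_0,\xi_i)-a,\hat y\big\rangle.$$

3) *Pass* if $D\le\epsilon/10$ and $\|e\|\le\eta$. Otherwise *fail*.

**The validation test**

0) Set $C_0=b_0^2I$.

1) For $m=0,\dots,K$, run $J_m=\lceil5000\ln(2^{m+1}/\Lambda)\rceil$ independent probes at level $m$, each with its own tilt $a\sim N(0,C_m)$. If more than $J_m/50$ of them fail, *reject*. Otherwise set
$$C_{m+1}=\frac{3200}{J_m}\sum_{\text{passing probes}}ee^T.$$

2) If no level has rejected, *accept*.

The idea is as follows. The doubling $u_{k+1}=2z_k^+$ pushes the iterates away from $\bar x$. If a much better point lies in direction $v$ and the tilt favors $v$, the iterates can stay near $\bar x$ only when the noise cancels the tilt along $v$. The vector $e$ records this noise, and the next level uses it, amplified, as a tilt. The noise needed to conceal $v$ therefore doubles at each level, until it violates $\|e\|\le\eta$.

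Exposing an unstable direction by a perturbation, or by the gradient noise itself, is familiar from methods for escaping saddle points [8, 12]. Drawing a tilt from $C_{m+1}$ is a Gaussian multiplier bootstrap, as in [7].

**Theorem 2** *On every instance of $\mathcal F_p(L,M,\sigma,0)$, the following hold.*

*a) If $\Psi(\bar x)-\Psi^*>\epsilon$, the test accepts with probability at most $\Lambda$, whatever $r$ and $w$ are.*

*b) If $\Psi(\bar x)-\Psi^*\le\theta\epsilon$, $r\ge r_\epsilon$ and $w\ge w_\epsilon$, it accepts with probability at least $1-\Lambda$.*

*c) The number of oracle calls is at most*

$$\mathcal O(1)\Big[\Big(\frac{\sigma w}\epsilon\Big)^q+\mathcal N(r)\log_2^4\frac{2w}r\Big]\ln\frac1\Lambda.\tag{3.2}$$

Neither strong convexity nor boundedness of $X$ is required. Also, $r^2\log_2^4(2w/r)=\mathcal O(w^2)$. For $p=2$, the entire contribution of $\sigma$ to (3.2) is therefore $\mathcal O(\sigma^2w^2\epsilon^{-2}\ln(1/\Lambda))$.

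### 3.2 Analysis of the test

We first prove a one-sided bound for sums of independent variables. Propositions 4 and 5 then describe a probe at a bad and at a good candidate, respectively.

**Lemma 3** *If $Z_1,\dots,Z_N$ are independent and centered, and $\sum_i\mathbb E|Z_i|^p\le\beta^p$ with $\beta>0$, then $\operatorname{Prob}\{\sum_iZ_i\le40\beta\}\ge1/3$.*

*Proof.* Let $s^2=\sum_i\mathbb EZ_i^2$. If $s\le40\beta$, the claim follows from Cantelli's inequality. Otherwise put $t=\beta/s<1/40$.

By the Berry–Esseen inequality of [6], the distribution function of $\sum_iZ_i/s$ differs from the standard normal one by at most

$$4.1\sum_i\mathbb E\min\{|Z_i/s|^2,|Z_i/s|^3\}.$$

Since $\min\{x^2,|x|^3\}\le tx^2+t^{2-p}|x|^p$, this is at most $4.1(t+t^2)<1/6$. Thus $\operatorname{Prob}\{\sum_iZ_i\le0\}\ge1/3$. ∎

Let $\bar D$ be the conditional mean of $D$ given step 1 of the probe. A left Riemann sum underestimates the increment of a convex function, so

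$$\Phi(0)-\Phi(\hat y)\le\bar D.\tag{3.3}$$

The conditional variance of $D$ is at most $\sigma^2R^2/N_0\le\nu\theta^2\epsilon^2$.

Call a probe *regular* if the conclusions of Lemma 1 hold in every executed round and, when step 2 is reached, $|D-\bar D|\le\theta\epsilon$. Every executed round has $\|z_k\|\le\|u_k\|\le2R$. Hence, for any fixed $a$, a probe is regular with probability at least $1-2000\nu K-\nu\ge1-\theta$.

**Proposition 4** *Let $x^\circ\in X$ satisfy $\Psi(x^\circ)\le\Psi(0)-\epsilon$, and put $v=x^\circ/\|x^\circ\|$. If $\langle a,v\rangle\ge b_m$, then with probability at least $1/3-\theta$ a probe at level $m$ either fails or has $\langle e,v\rangle\ge b_m/4$.*

*Proof.* Let $\Xi=\sum_{k,s}2^{-k}\omega_{ks}\delta_{ks}$, where $\delta_{ks}$ is the error of $G_{ks}$ and the sum is over executed rounds. Define $\Xi'$ in the same way from the second answers, so that $e=\Xi-\Xi'$.

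Suppose that the probe is regular and passes. By Lemma 1.b), each round has $\rho\le5\theta\epsilon$. Since $\|z_k-x^\circ\|\le\|u_k-x^\circ\|$ and $z_k^+=u_{k+1}/2$,

$$\begin{aligned}\sum_{k=1}^K2^{-k}\big(\|z_k-x^\circ\|^2-\|z_k^+-x^\circ\|^2\big)&\le4R^2-2\sum_{k=1}^K\langle2^{-k}u_k-2^{-k-1}u_{k+1},x^\circ\rangle\\&\le4R^2+2^{1-K}R\|x^\circ\|.\end{aligned}$$

By convexity, $\sum_k2^{-k}\Phi(y_k)\ge\Phi(\hat y)-2^{-K}\Phi(0)$. Summing (2.3) with weights $2^{-k}$ therefore gives

$$(1-2^{-K})[\Phi(0)-\Phi(x^\circ)]\le\Phi(0)-\Phi(\hat y)+9\theta\epsilon+2^{1-K}\lambda R\|x^\circ\|+\langle\Xi,x^\circ\rangle.$$

The left side is at least $(\epsilon+b_m\|x^\circ\|)/2$. By (3.3), $\Phi(0)-\Phi(\hat y)\le\epsilon/10+\theta\epsilon$. By (3.1), $2^{1-K}\lambda R\le b_0/8$. It follows that

$$\langle\Xi,v\rangle\ge3b_m/8.\tag{3.4}$$

Now, for an arbitrary probe, condition on all the first answers $G_{ks}$. They determine the query points, so $\langle\Xi',v\rangle$ is a sum of independent centered variables. With $\beta=b_m/320$, the sum of their $p$-th absolute moments is at most

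$$\sigma^p\sum_k2^{-kp}(2/N_k)^{p-1}\le\beta^p\sum_k2^{-k(p+1)/2}\le\beta^p.$$

By Lemma 3, $\langle\Xi',v\rangle\le b_m/8$ with probability at least $1/3$. Intersecting this event with regularity and using (3.4) proves the claim. ∎

**Proposition 5** *Suppose that $\Psi(0)-\Psi^*\le\theta\epsilon$, $r\ge r_\epsilon$, and $\sup_{x,y\in S}\langle a,x-y\rangle\le\theta\epsilon$. Then a probe with tilt $a$ passes with probability at least $1-3\theta$.*

*Proof.* We first claim that

$$\Phi(x)-\Phi(0)\ge-2\theta\epsilon\ \text{ on }S,\qquad\Phi(x)-\Phi(0)\ge(1-2\theta)\epsilon\ \text{ on }X\setminus S.\tag{3.5}$$

The first bound is immediate, since $0\in S$. For $x\notin S$, let $\Delta=\Psi(x)-\Psi(0)>(1-\theta)\epsilon$. By convexity, $(1-\theta)\epsilon x/\Delta\in S$. Hence $\langle a,x\rangle\le\theta\Delta/(1-\theta)$, which gives the second bound.

Suppose that the probe is regular. In each round,

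$$\Phi(z^*)\le\Phi(0)+\tfrac\lambda2\|z_k\|^2\le\Phi(0)+2\theta\epsilon.$$

By (3.5), $z^*\in S$, and so $\|z^*\|\le R/2$. Lemma 1 gives $\|z_k^+\|\le R$ and $\rho\le5\theta\epsilon$. Then (2.3) at $x=0$ gives $\Phi(y_k)\le\Phi(0)+9\theta\epsilon$, so $y_k\in S$. Thus step 2 is reached, and $\Phi(\hat y)\le\Phi(0)+9\theta\epsilon$.

To bound $\bar D$, put $h=1/N_0$ and $\varphi(s)=f(s\hat y)$. For $i\ge1$, convexity gives

$$h\langle g(ih\hat y),\hat y\rangle\ge\varphi(ih)-\varphi((i-1)h).$$

For $i=0$, use the upper inequality in (1.2). Summation yields

$$\bar D\le\Phi(0)-\Phi(\hat y)+[\varphi(0)+\varphi(1)-\varphi(h)-\varphi(1-h)]+\tfrac L2h^2R^2+MhR.$$

Since $\Phi-f$ is convex, the bracket does not decrease when $f$ is replaced by $\Phi$. It is therefore at most $13\theta\epsilon$. By (2.1), each of the last two terms is at most $\theta\epsilon$. Hence $\bar D\le17\theta\epsilon$ and $D\le18\theta\epsilon<\epsilon/10$.

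Finally, $e$ is a sum of martingale differences over the executed rounds, so $\mathbb E\|e\|^2\le4\sigma^2/(3N_0)$. Markov's inequality gives $\operatorname{Prob}\{\|e\|>\eta\}\le1200\nu/\theta^2\le2\theta$. ∎

**Proof of Theorem 2:** a) Choose $x^\circ$ and $v$ as in Proposition 4. Suppose that level $m$ is reached with $v^TC_mv\ge b_m^2$, as is the case for $m=0$. Then $\langle a,v\rangle\ge b_m$ has probability at least $0.158$. Each probe therefore fails or has $\langle e,v\rangle\ge b_m/4$ with probability at least $1/20$.

By Hoeffding's inequality, at least $J_m/25$ probes do so, except with probability $\exp(-J_m/5000)\le2^{-m-1}\Lambda$. Outside this exceptional event, either the level rejects, or at least $J_m/50$ passing probes have $\langle e,v\rangle\ge b_m/4$. In the latter case,

$$v^TC_{m+1}v\ge4b_m^2=b_{m+1}^2.$$

At $m=K$ the latter case is impossible, because $b_K/4>\eta$. Summing the exceptional probabilities proves a).

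b) At level $0$, the mean of $\sup_{x,y\in S}\langle a,x-y\rangle$ is $b_0w_\epsilon\le\theta^2\epsilon$. At later levels, its conditional mean is at most

$$r\sqrt{\operatorname{tr}C_m}\le\sqrt{3200}\,r\eta\le\theta^2\epsilon.$$

By Markov's inequality and Proposition 5, each probe fails with probability at most $4\theta<1/100$. By Hoeffding's inequality, level $m$ rejects with probability at most $2^{-m-1}\Lambda$.

c) A probe at level $m$ makes $\mathcal O(KN_0+2^{-m}(\sigma w/\epsilon)^q)$ calls, and $N_0=\mathcal O(K\mathcal N(r))$. Moreover,

$$\sum_m2^{-m}J_m=\mathcal O(\ln(1/\Lambda)),\qquad\sum_mJ_m=\mathcal O(K^2\ln(1/\Lambda)).$$

These bounds give (3.2). ∎

## 4 Lower complexity bounds for validation

In this section $X=\mathbb R^n$ and $\mathcal X=0$. We alter a given objective so that it has a distant, better point in a random direction, while its gradient at any fixed query changes little on average. Rare outliers then conceal the change.

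Rare outliers are a classical device in inference about means [3], and a random spike is used in [4] to hide the diameter of a convex body. Here the two must be combined without leaving the class (1.2).

**Lemma 6** *Let $G_0$ have mean $g_0$ and satisfy A(p) with $\sigma/2$ in place of $\sigma$. Given a vector field $g_1$, put*

$$\kappa(x)=p\big(4\|g_1(x)-g_0(x)\|/\sigma\big)^q.$$

*There is an oracle with mean $g_1$, satisfying A(p), which returns $G_0(x,\xi)$ unless an independent alarm of probability $1-\exp(-\kappa(x))$ occurs.*

*Proof.* Fix $x$, and suppose that $\Delta:=g_1(x)-g_0(x)\ne0$. Let $B$ be a Bernoulli variable with mean $\pi=1-\exp(-\kappa)$, and return $G_0+B\Delta/\pi$.

Put $u=4\|\Delta\|/\sigma$. Since $(1-\pi)/\pi\le1/\kappa$,

$$\mathbb E\|(B/\pi-1)\Delta\|^p\le(\sigma/4)^p\big[u^p\exp(-pu^q)+u^p\kappa^{1-p}\big]\le2(\sigma/4)^p\le(\sigma/2)^p.$$

Minkowski's inequality now gives A(p). ∎

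### 4.1 Quadratic problems

**Theorem 7** *Let $f_0(x)=\frac12\langle x,Hx\rangle$, where $H$ has eigenvalues $0<h_1\le\dots\le h_n\le L/2$. Equip $f_0$ with any oracle satisfying A(p) with $\sigma/2$, for instance the exact one. On this instance, every valid rule has*

$$\mathbb E[T]\ge\frac1{16000\,p}\Big(\frac{\sigma^2}\epsilon\max_k\frac k{h_k}\Big)^{q/2}\ln\frac1\Lambda.\tag{4.1}$$

For $H=\mu I$, this is (1.5). In general, $\max_kk/h_k\ge\operatorname{tr}H^{-1}/(1+\ln n)$.

*Proof.* Assume that $H$ is diagonal, and fix $k$. For $y\in\{\pm6\sqrt\epsilon\}^k$, define

$$\phi_y(z):=\min_{0\le s\le1}\Big\{\frac{\|z-sy\|^2}{2-s}-2\epsilon s\Big\},\qquad z\in\mathbb R^k.$$

The minimand is jointly convex, so $\phi_y$ is convex. At each point, $\phi_y$ is touched from above by a quadratic with Hessian at most $2I$. It is therefore differentiable and satisfies (1.2) with $(L,M,\mu)=(2,0,0)$.

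We also have

$$\phi_y(y)\le-2\epsilon,\qquad\phi_y(z)>-\epsilon\ \text{ whenever }\|z\|^2\le2\epsilon.\tag{4.2}$$

For the second claim, the minimand clearly exceeds $-\epsilon$ when $s<1/2$. When $s\ge1/2$, its first term is at least $(3-\sqrt2)^2\epsilon/2>\epsilon$.

Next we compare $\nabla\phi_y(z)$ with $z$. Let $s$ be a minimizer. Then

$$g:=\nabla\phi_y(z)=\frac{2(z-sy)}{2-s},\qquad g-2y=\frac2{2-s}(z-2y).$$

The derivative of the minimand in $s$ equals $(\|g-2y\|^2-\varrho^2)/4$, where $\varrho^2=4\|y\|^2+8\epsilon$. If $s=0$, then $g=z$. If $s>0$, this derivative is nonpositive, and hence

$$\|g-z\|=\|g-2y\|-\|z-2y\|\le\varrho-\|z-2y\|\le\frac{8\epsilon+4\langle z,y\rangle-\|z\|^2}\varrho.$$

Put $\hat z=z/\|z\|$, with $\hat0=0$. In both cases,

$$\|\nabla\phi_y(z)-z\|\le\frac{4\epsilon+2\langle y,\hat z\rangle^2}{\|y\|}.\tag{4.3}$$

Let $Ax=(\sqrt{h_i}\,x_i)_{i\le k}$ and

$$f_y(x)=\phi_y(Ax)+\frac12\sum_{i>k}h_ix_i^2.$$

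With the oracle of Lemma 6, $f_y$ belongs to $\mathcal F_p(L,M,\sigma,0)$. Let $y$ be uniformly distributed. Then $\|y\|=6\sqrt{k\epsilon}$ and $\mathbb E_y\langle y,\hat z\rangle^4\le3(36\epsilon)^2$. By (4.3), for every $x$,

$$\big(\mathbb E_y\|\nabla f_y(x)-\nabla f_0(x)\|^2\big)^{1/2}\le22\sqrt{h_k\epsilon/k}.$$

Since $q\le2$, the alarm parameters satisfy

$$\mathbb E_y\kappa_y(x)\le\bar\kappa:=p\big(88\sqrt{h_k\epsilon/k}/\sigma\big)^q.$$

Run the rule on $f_0$, and denote its queries by $x_1,\dots,x_T$. We may assume that $\mathbb E[T]<\infty$. By validity, the event $\mathcal E=\{f_0(\bar x)\le\epsilon\}$ has probability $P\ge3/4$. On $\mathcal E$ we have $\|A\bar x\|^2\le2\epsilon$. By (4.2), $\bar x$ then has error greater than $\epsilon$ for every $f_y$.

The run on $f_y$ coincides with the run on $f_0$ if no alarm occurs. Validity on $f_y$ therefore implies

$$\Lambda\ge\mathbb E\Big[1_{\mathcal E}\exp\Big(-\sum_{t\le T}\kappa_y(x_t)\Big)\Big].$$

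The run on $f_0$ does not depend on $y$. Averaging over $y$ and applying Jensen's inequality twice, we get

$$\Lambda\ge\mathbb E[1_{\mathcal E}\exp(-\bar\kappa T)]\ge P\exp(-\bar\kappa\,\mathbb E[T]/P).$$

Thus $\mathbb E[T]\ge\frac3{4\bar\kappa}\ln\frac3{4\Lambda}\ge\frac1{2\bar\kappa}\ln\frac1\Lambda$, which implies (4.1). ∎

### 4.2 General convex problems

The same obstruction is present at every convex instance, at the loss of a logarithm.

**Theorem 8** *Consider any instance $f_0$ of $\mathcal F_p(L/2,M,\sigma/2,0)$. Suppose that $S$ contains an ellipsoid whose squared semi-axes sum to $\tau^2$, and that $T_0:=(\sigma\tau/\epsilon)^q\ge3$. On this instance, every valid rule has*

$$\mathbb E[T]\ge\frac{T_0}{5000\,p\ln T_0}.$$

If $S$ is contained in a constant dilate of the ellipsoid, then $w_\epsilon=\mathcal O(\tau)$. The bound then matches the first term of (3.2) up to logarithms.

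*Proof.* Let the ellipsoid have center $c$ and orthogonal semi-axis vectors $a_i$. With independent uniform signs $\zeta_i$, put

$$t=(2\ln T_0)^{-1/2},\qquad y=c+t\sum_i\zeta_ia_i,\qquad v=\frac{y-c}{t\tau}.$$

Thus $v$ is a symmetric random unit vector.

Let $l_x=f_0(x)+\langle g_0(x),\cdot-x\rangle$, and call $x$ *exposed* if $l_x(y)>\Psi^*+\epsilon$. Since $l_x\le\Psi^*+\epsilon$ on the ellipsoid,

$$l_x(c)+\Big(\sum_i\langle g_0(x),a_i\rangle^2\Big)^{1/2}\le\Psi^*+\epsilon.$$

By Hoeffding's inequality, any fixed $x$ is exposed with probability at most $1/T_0$.

Define

$$\tilde f_y(x):=\min_{0\le s\le1/2}\Big\{(1-s)f_0\Big(\frac{x-sy}{1-s}\Big)+s(\Psi^*+\epsilon)\Big\}.$$

This function is convex, because the minimand is jointly convex. It satisfies

$$\Psi^*\le\tilde f_y\le f_0,\qquad\tilde f_y((c+y)/2)\le\Psi^*+\epsilon.$$

If $x$ is not exposed, then $l_x\le\tilde f_y\le f_0$, so $g_0(x)\in\partial\tilde f_y(x)$.

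We check that $\tilde f_y$ satisfies (1.2). On $\mathbb R^n$, inequality (1.2) for $f_0$ extends to all subgradients, since these are convex combinations of limits of gradients. For fixed $s$, the minimand thus satisfies (1.2) with constants $L$ and $M$. For an optimal $s$ it touches $\tilde f_y$ from above at $x$, and so has every subgradient of $\tilde f_y$ at $x$ as a subgradient. Hence $\tilde f_y$ satisfies (1.2) with the same constants.

Now set

$$f_y(x)=\tilde f_y(x)-\frac{6\epsilon}{t\tau}\langle v,x-c\rangle.$$

Then $\inf f_y\le\Psi^*-2\epsilon$, while $f_y(x)\ge\Psi^*$ whenever $\langle v,x-c\rangle\le0$. Apply Lemma 6 to a subgradient field of $f_y$ that equals $g_0-6\epsilon v/(t\tau)$ at unexposed points. Averaged over $y$, the alarm probability at any fixed query is at most

$$\frac1{T_0}+p\Big(\frac{24\epsilon}{t\tau\sigma}\Big)^q\le\frac{1153\,p\ln T_0}{T_0}=:\bar\pi.$$

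Assume that $\mathbb E[T]<\infty$ on $f_0$. This run is independent of $y$, so $\langle v,\bar x-c\rangle\le0$ with probability at least $1/2$. If, in addition, no alarm occurs, the rule errs on $f_y$. Therefore $1/4\ge\Lambda\ge1/2-\bar\pi\,\mathbb E[T]$, which proves the claim. ∎

## 5 Optimal and nearly optimal stopping rules

The test becomes a stopping rule as follows. At stage $i=1,2,\dots$, compute a candidate from fresh samples, test it with $\Lambda/(2i^2)$ in place of $\Lambda$, and stop upon acceptance. By Theorem 2.a), this rule is valid however the candidates and guesses are chosen.

**Corollary 9** *Given $\mu>0$, $x_0$ and $\Delta_0$, there is a valid rule with the following property. On every instance of $\mathcal F_p(L,M,\sigma,\mu)$ with $\Psi(x_0)-\Psi^*\le\Delta_0$, its expected number of calls is at most (1.3) plus*

$$\mathcal O(1)\Big[\Big(\frac{n\sigma^2}{\mu\epsilon}\Big)^{q/2}+\ell^4\Big(1+\sqrt{\frac L\mu}+\frac{M^2+\sigma^2}{\mu\epsilon}\Big)\Big]\ln\frac1\Lambda.\tag{5.1}$$

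*If $X=\mathbb R^n$, $\mathcal X=0$ and $L\ge2\mu$, the first term of (5.1) is necessary up to a factor $\mathcal O(p)$. If, in addition, $p=2$, $M\le\sigma$ and $\epsilon$ is small enough, the least worst-case expected cost of a valid rule on these instances is*

$$\Theta\Big(\frac{n\sigma^2}{\mu\epsilon}\ln\frac1\Lambda\Big).$$

*Proof.* At every stage, run multi-stage AC-SA to expected error $\theta\epsilon/8$, and take $r=\sqrt{8\epsilon/\mu}$ and $w=\sqrt n\,r$. By Markov's inequality and Theorem 2.b), each stage stops with probability at least $3/4$. Summing (1.3) and (3.2) against the resulting geometric probabilities gives the upper bound.

The lower bound is Theorem 7 for $\frac\mu2\|x-x_0\|^2$. The last assertion follows from $\ell^4=\mathcal O(n)$. ∎

The guesses can also be dispensed with. Let $\mathcal A$ be any method that returns a point of $X$ within a prescribed budget of oracle calls.

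**Corollary 10** *There is a valid rule, using $\mathcal A$ but no information about $\mu$, $r_\epsilon$ or $w_\epsilon$, with the following property. Suppose that $S$ is bounded and that, for every budget $B\ge B_0$, the method $\mathcal A$ has error at most $\theta\epsilon$ with probability at least $7/8$. Then*

$$\mathbb E[T]=\mathcal O\Big(B^*\ln\frac{\log_2(4B^*)}\Lambda\Big),\qquad B^*:=B_0+\Big(\frac{\sigma w_\epsilon}\epsilon\Big)^q+\ell^4\mathcal N(r_\epsilon).$$

*Proof.* At stage $i$, run $\mathcal A$ with budget $B=2^i\ell^4$. Define $r'$ and $w'$ by $\ell^4\mathcal N(r')=(\sigma w'/\epsilon)^q=B$, and take

$$r=\min\{r',w'\},\qquad w=\min\{w',\sqrt n\,r\}.$$

By (3.2), the stage costs $\mathcal O(B\ln(i/\Lambda))$ calls.

Once $B\ge2B^*$, we have $r'\ge r_\epsilon$ and $w'\ge\sqrt2\,w_\epsilon\ge r_\epsilon$. Consequently $r\ge r_\epsilon$ and $w\ge w_\epsilon$. From then on, each stage stops with probability at least $3/4$, while $B$ only doubles. Summation over the stages gives the bound. ∎

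## 6 Concluding remarks

Under bounded variance, trusting the modulus of strong convexity saves exactly a factor of order $n$ in the cost of validation. No redesign of the certificates in [9] can remove this trust and still give a dimension-free $\mathcal O(1/t)$ confidence guarantee. With higher moments, the cost falls to (1.5). For an individual problem, this part of the cost is bounded above through the Gaussian width of the set of $\epsilon$-solutions, and below through the ellipsoids inscribed in that set.

Three limitations remain. The logarithmic factors on the second term of (5.1) may be unnecessary, and the numerical constants are far from practical. Theorems 2 and 8 need not match when the set of $\epsilon$-solutions is far from an ellipsoid. Finally, the test still takes $L$, $M$ and $\sigma$ on trust.
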